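# Rolling-Horizon Charging of Electric Vehicles for Load Shaping: Persistent Oscillations and Explicit Look-Ahead Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Le Floch, Belletti and Moura flatten the net load with $N$ Plug-in Electric Vehicles (PEVs) by solving a strictly convex program, with degradation weight $\sigma$, on a rolling window of $T_r$ time slots. This paper asks how much a longer window can help when forecasts are exact, plans are revised daily, and the terminal charge target lies strictly between empty and full. The answer depends on $\sigma/N$. For $\sigma/N\le10^{-3}$ and $N$ a multiple of ten, we construct a periodic fleet that could keep the load perfectly flat, yet produces the same spike every second midnight however long the window is. The fleet depends on the window only through the parity of its number of days. For $\sigma/N\ge25$, and for identical vehicles with any $\sigma>0$, the average excess cost is $O(T_r^{-1/2})$, provided the data are bounded and every window is feasible. A second family of examples attains this order for all $\sigma$ and $N$. For heterogeneous fleets, the worst case at intermediate values of $\sigma/N$ remains open.**

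***Index Terms*—Electric vehicles, Load shaping, Rolling horizon, Lower bounds, Duality.**

## I. Introduction

A PEV fleet can absorb surplus renewable generation and relieve evening peaks, but it must be scheduled day after day from a forecast of finite length. Le Floch, Belletti and Moura [1] minimize the squared load plus a degradation penalty, subject to a terminal State of Charge (SOC) target. They identify $\sigma/N$ as the parameter that governs the number of dual iterations. To remove jumps between consecutive days, they plan over $T_r$ slots and execute only the first $T_e$. A four-day simulation suggests that this makes the load continuous [1, Sec. V-C]. It is natural to expect that a long enough window also recovers the optimal cost.

Much of the literature supports this expectation. Performance improves monotonically with the window in the quadratic production model of [2]. Regret is exponentially small in the window when the influence of distant data decays exponentially [3], although an example in [3] shows that two-sided rate limits can destroy this decay. Economic predictive control has vanishing average loss under strict dissipativity and controllability [4], [5], [6]. Strict dissipativity forces a unique optimal orbit, which fails when a battery can operate at several constant offsets. For storage, [7] and [8] identify windows that are exactly long enough. Reference [8] also shows that such a window need not exist, and bounds the error of one decision when all later decisions are optimal.

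Failures for arbitrarily long windows are known in other models. Müller and Grüne [5] give a nonconvex three-state example that depends on the parity of the window. Lin et al. [9] give a data center example in which the number of server types grows with the window. Neither covers a fixed number of lossless batteries on a single bus with a strictly convex cost. We contribute the following for the model of [1]:

- For $\sigma/N\le10^{-3}$, ten vehicle types suffice to produce a load discontinuity and an average excess cost that do not decrease with $T_r$.
- For $\sigma/N\ge25$ this cannot happen. The average excess cost is $O(T_r^{-1/2})$ for every fleet with bounded data and feasible windows. The proof uses a maximal inequality over all the plans of a vehicle, and needs neither controllability nor dissipativity. It also covers identical vehicles for every $\sigma>0$.
- The exponent $1/2$ is sharp. The worst-case loss is $\Omega(T_r^{-1/2})$ for every $\sigma$ and $N$, including the values used in [1].

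Both lower bounds hold for every target strictly between empty and full. We are not aware of earlier results of either kind for this model.

Section II states the problem. Section III constructs the oscillating fleet. Section IV proves the matching bounds of order $T_r^{-1/2}$.

**TABLE I: Nomenclature**

| Symbol | Description |
|---|---|
| $T_e$ | Execution horizon (one day) |
| $T_r=dT_e$ | Planning window, with integer $d\ge2$ |
| $u_n^t,\ c_n^t$ | Charging and driving energy of PEV $n$ in slot $t$ |
| $x_n^t$ | Usable energy in PEV $n$ after slot $t$ |
| $B_n,\ B$ | Usable capacity of PEV $n$, and $B=\sum_nB_n$ |
| $D^t,\ z^t$ | Net load without and with PEVs |
| $\theta,\ \vartheta$ | Terminal SOC target, and $\vartheta=\min(\theta,1-\theta)$ |
| $\kappa$ | $1+\sigma/N$ |
| $\Lambda$ | Bound on marginal costs |

## II. Problem formulation

We write $[\![a,b]\!]=\{a,\dots,b\}$ and $y_+=\max(y,0)$. The norm $\|\cdot\|$ is Euclidean.

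### A. PEV charging constraints

We use the constraints of [1], in energy units:

$$x_n^t=x_n^{t-1}+u_n^t-c_n^t,\qquad 0\le x_n^t\le B_n,\qquad \underline P_n^t\le u_n^t\le\overline P_n^t. \tag{1}$$

Both rate limits are zero when the vehicle is unplugged. The initial states are given.

### B. Objective and rolling horizon

Let $\sigma>0$. The cost over an interval $I$ is

$$J_I(u)=\sum_{t\in I}\Big[(z^t)^2+\sigma\sum_{n=1}^N(u_n^t)^2\Big],\qquad z^t=D^t+\sum_{n=1}^Nu_n^t. \tag{2}$$

On day $k=0,1,\dots$, the aggregator minimizes (2) over $[\![kT_e+1,kT_e+T_r]\!]$, starting from the current states. It imposes (1) and, at the end of the window, the terminal constraint of [1, Eq. (8)]:

$$x_n^{kT_e+T_r}\ge\theta B_n\qquad\forall n. \tag{3}$$

The unique minimizer is the *plan* of day $k$, and its first $T_e$ slots are executed. Let $u$ be the executed schedule, and let $u^*$ minimize $J_{[\![1,T]\!]}$ subject to (1). The *loss* is

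$$\mathcal L=\limsup_{T\to\infty}\frac{J_{[\![1,T]\!]}(u)-J_{[\![1,T]\!]}(u^*)}{T}. \tag{4}$$

Let $\Lambda$ be the supremum of $|z^t+\sigma u_n^t|$ over all $t$, all $n$, and all rates within their limits. We assume $\Lambda<\infty$.

Vehicles are *identical* if they have the same data and initial state. By uniqueness they receive the same plans. A group of $M$ identical vehicles therefore acts as one vehicle with weight $\sigma/M$.

### C. Optimality conditions

A schedule is *efficient* on $I$ if it minimizes $J_I$ among feasible schedules with the same states at both ends. Every plan, as well as $u^*$, is efficient on each subinterval of its domain. Let $\Pi_n^t$ be the projection onto $[\underline P_n^t,\overline P_n^t]$. The following conditions are standard in storage control (see [7]).

*Lemma 1 (Shadow prices):* Let $v$ be efficient on $I=[\![a,b]\!]$, with states $x$ and load $z$. There are numbers $\lambda_n^t\in[-\Lambda,\Lambda]$, $t\in I$, such that

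$$v_n^t=\Pi_n^t\big((\lambda_n^t-z^t)/\sigma\big), \tag{5}$$

$$\lambda_n^{t+1}>\lambda_n^t\Rightarrow x_n^t=B_n,\qquad \lambda_n^{t+1}<\lambda_n^t\Rightarrow x_n^t=0. \tag{6}$$

Moreover, $J_I(v)\le J_I(v')+4\Lambda B$ for every feasible $v'$, whatever its end states.

*Proof:* Put $w_n^t=z^t+\sigma v_n^t$. The Karush–Kuhn–Tucker conditions for $J_I/2$ say that $\lambda_n^t-w_n^t$ is in the normal cone of the rate interval at $v_n^t$, and that $\lambda_n^{t+1}-\lambda_n^t$ is in the normal cone of $[0,B_n]$ at $x_n^t$. These are (5) and (6). Since $|w_n^t|\le\Lambda$, clipping the multipliers to $[-\Lambda,\Lambda]$ preserves both conditions.

Let $e=x'-x$. Convexity, summation by parts and (6) give

$$J_I(v')-J_I(v)\ge2\langle w,v'-v\rangle\ge2\langle\lambda,v'-v\rangle\ge2\sum_n(\lambda_n^be_n^b-\lambda_n^ae_n^{a-1})\ge-4\Lambda B.\qquad\square$$

Each executed day is efficient. Hence, whenever all windows are feasible,

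$$\mathcal L\le4\Lambda B/T_e. \tag{7}$$

This bound makes no use of the look-ahead. The next section shows that its order cannot be improved in general.

## III. Persistent oscillations

*Theorem 1 (No window is long enough):* Let $0<\theta<1$, $T_e\ge7$ and $0<\sigma/N\le10^{-3}$, with $N$ a multiple of ten. There is an instance with a period of two days, $B=160/\vartheta$ and $\Lambda\le16/\vartheta$, which depends on $d\ge2$ only through its parity and has the following properties.

1. Some feasible schedule has constant load $Z$ from day 1 onward.
2. Every window is feasible.
3. On every even day, the executed load exceeds $Z+\frac12$ in the first slot and is below $Z-\frac12$ in the second. It equals $Z$ in the last slot of every day.
4. $\mathcal L\ge1/(3T_e)$.

*Proof:* We build the fleet, rewrite the planning problem, solve it exactly, and compute the loss.

Use ten groups of $N/10$ identical vehicles. Each group acts as one vehicle with weight $\varepsilon=10\sigma/N$. Put $F=1/\varepsilon\ge100$, and give each group capacity $B_0=16F/\vartheta$. At the end we divide all energies by $F$, which divides costs by $F^2$.

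**Step 1: The fleet.** Call the first three slots of an even day $s_1,s_2,s_3$, and those of the following odd day $s_4,s_5,s_6$. A superscript $+$ denotes the next two-day period. Each group has a *nominal* schedule. In each period it can deviate from that schedule by a flow $f_i\in[0,C_i]$, as listed in Table II.

**TABLE II: The ten groups**

| Group $i$ | Charges $f_i$ more at | Charges $f_i$ less at | $C_i$ | $\beta_i$ |
|---|---|---|---|---|
| 1 | $s_4$ | $s_1$ | $F$ | 14 |
| 2 | $s_5$ | $s_4$ | $F-28$ | 7 |
| 3 | $s_3$ | $s_5$ | $F-33$ | 0 |
| 4 | $s_6$ | $s_3$ | $F-36$ | 0 |
| 5 | $s_1^+$ | $s_4$ | $F-4$ | 0 |
| 6 | $s_1^+$ | $s_6$ | $F-40$ | 0 |
| 7 | $s_5$ | $s_2^+$ | $F-36$ | 0 |
| 8 | – | $s_6$ | $F-37$ | – |
| 9 | – | $s_1$ | $2F-46$ | – |
| 10 | $s_2$ | – | $F-37$ | – |

We realize the table with constraints of the form (1). In its "less" slot, a group has limits $[0,C_i]$ and nominal rate $C_i$. In its "more" slot, a group $i\le7$ has limits $[C_i+\beta_iF,\,2C_i+\beta_iF]$, and group 10 has limits $[0,C_{10}]$. The nominal rate there is the lower limit.

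In the fourth slot of each day, every group spends on driving its nominal charge from the first three slots. Groups are unplugged wherever no limits are specified. A rate is *forced* when its two limits coincide.

Groups 1–7 are *links*, with nominal state $\theta B_0$ at every midnight. Once per period, in slots five to seven, a link has a forced charge $(1-\theta)B_0$, a trip of energy $B_0$, and a forced charge $\theta B_0$. This happens on odd days for links 1–4 and on even days for links 5–7. The sequence is feasible exactly when it starts from the state $\theta B_0$. Thus the two deviations of a link must cancel, as the table requires.

Groups 8–10 are *reserves*. In the fifth slot of each day, reserve $i$ alternates between a forced charge $C_i$ and a trip of energy $C_i$. We choose its phase and initial state so that its nominal state at the end of the window is as follows:

| Plan made on | Group 8 | Group 9 | Group 10 |
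|---|---|---|---|
| an even day | $\theta B_0+C_8$ | $\theta B_0$ | $\theta B_0$ |
| an odd day | $\theta B_0$ | $\theta B_0+C_9$ | $\theta B_0-C_{10}$ |

Only this choice depends on $d$, and only through its parity.

Choose $D^t$ so that the nominal load is $Z=3F$ in every slot. For all rates within their limits, $0<z^t\le5F$. The cost is therefore strictly increasing in every rate, and $\Lambda\le5F+\varepsilon B_0\le B_0$.

Initially, links 5 and 6 are below their nominal states by $C_5$ and $C_6$, and link 7 is above by $C_7$. All other groups start at their nominal states.

**Step 2: The planning problem.** Suppose that the reserves start a day at their nominal states. Keep the cancellation constraints of the links and drop the other state bounds. We check those bounds afterwards. Write $y=z-Z$. There are four kinds of flow.

- A link flow whose first slot has been executed is frozen.
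- A link flow whose second slot is beyond the window is zero. For links 1, 4, 5 and 6 this follows from (3). For links 3 and 7, a positive flow only increases the cost.
- For a link flow with both slots in the window, half the derivative of the cost is
$$\partial_i=y(\text{more slot})-y(\text{less slot})+\beta_i+2\varepsilon f_i. \tag{8}$$
Optimality requires $\partial_i\ge0$ at $f_i=0$, $\partial_i\le0$ at $f_i=C_i$, and $\partial_i=0$ in between. Note that $2\varepsilon f_i\le2$.
- Each reserve meets (3) with equality, because the cost increases with every rate. The total flows of groups $(8,9,10)$ over the window are thus $(C_8,0,0)$ in an even-day plan and $(0,C_9,C_{10})$ in an odd-day plan. Up to a constant common to all periods, half the derivative is $-y+\varepsilon f_i$ for groups 8 and 9, and $y+\varepsilon f_i$ for group 10. Optimality requires the flow to be placed where this quantity is smallest.

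By strict convexity, these conditions determine the solution.

**Step 3: The two plans.**

*Even day.* Suppose that the previous period's flows of links 5–7 are frozen at their caps, as on day 0. In the current period take

$$f_i=C_i\quad(i=1,2,3,4,8),\qquad f_5=\varphi,$$

where $\varphi=14/(1+\varepsilon)$ if $d\ge3$ and $\varphi=0$ if $d=2$. Set every other unfrozen flow to zero. The resulting load is the first row of Table III.

**TABLE III: Planned deviations $y$ (zero in all other slots)**

| | $s_1$ | $s_2$ | $s_3$ | $s_4$ | $s_5$ | $s_6$ | $s_1^+$ | $s_2^+$ |
|---|---|---|---|---|---|---|---|---|
| Even day | $F-44$ | $36-F$ | $3$ | $28-\varphi$ | $5$ | $1$ | $\varphi$ | $0$ |
| Odd day | past | past | past | $4$ | $-3$ | $4$ | $2$ | $-1$ |

The four saturated links satisfy

$$\partial_1\le88-\varphi-F<0,\quad \partial_2\le\varphi-14<0,\quad \partial_3\le3-5+2=0,\quad \partial_4\le1-3+2=0.$$

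If $d=2$, links 5–7 extend beyond the window. If $d\ge3$, then

$$\partial_5=2(1+\varepsilon)\varphi-28=0,\qquad\partial_6=\varphi-1>0,\qquad\partial_7=5.$$

Among later link flows contained in the window, $\partial_1^+=14-\varphi>0$, and all others have $\partial_i=\beta_i\ge0$. For group 8, the quantity to compare is $-1+\varepsilon C_8<0$ at $s_6$ and zero in later periods. All the conditions hold.

*Odd day.* Links 1, 3 and 4 are now frozen at their caps. The flows of groups 2, 5 and 8 were planned but not executed. Take $f_i=C_i$ for $i=5,6,7$, together with $f_9=C_9$ at $s_1^+$ and $f_{10}=C_{10}$ at $s_2^+$. Set every other unfrozen flow to zero. This gives the second row of Table III, and

$$\partial_2=-3-4+7=0,\qquad\partial_5,\partial_6\le2-4+2=0,\qquad\partial_7\le-3+1+2=0.$$

Among later link flows contained in the window, $\partial_1^+=12$, and all others have $\partial_i=\beta_i\ge0$. For groups 9 and 10, the quantities to compare are $-2+\varepsilon C_9<0$ and $-1+\varepsilon C_{10}<0$, against zero in later periods. Again all the conditions hold.

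In both plans, every state is within $16F$ of $\theta B_0$, except during the links' full-to-empty sequences. The dropped bounds therefore hold. No reserve flow is executed on either day, and after the odd day links 5–7 are frozen at their caps. By induction, the two plans alternate forever. This proves property 2.

**Step 4: The loss.** The executed deviations in each period are

$$(F-44,\ 36-F,\ 3,\ 4,\ -3,\ 4).$$

Since $F\ge100$, property 3 follows after scaling. The schedule that completes the three initial link flows and then uses no flow proves property 1.

The six deviations sum to zero, and each link flow adds $2\beta_if_i+2\varepsilon f_i^2\ge0$ to the degradation cost. The excess over the flat schedule is thus at least

$$(F-44)^2+(F-36)^2\ge0.72F^2$$

per period of $2T_e$ slots. This proves property 4. $\square$

*Remark 1:* The reserves never deviate from their nominal schedules. Constraint (3) makes them promise help for tomorrow and withdraw it the next morning. The links act on these promises. Each even day, links 3 and 4 create a new surplus and a new deficit, which prevents the disturbance from dying out. The use of the window's parity follows [5].

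## IV. Convergence rate of the rolling horizon

### A. Upper bound

*Theorem 2 (Large $\sigma/N$ or identical vehicles):* Suppose that every window is feasible, and that either $\sigma/N\ge25$ or all vehicles are identical. Then, for every $T$,

$$\sum_{t=1}^T(z^t-z^{*t})^2\le41^2\,\frac{\Lambda B}{\kappa}\Big\lceil\frac T{T_r}\Big\rceil,\qquad\text{and}\qquad \mathcal L\le82\,\Lambda\sqrt{\frac{\Lambda B}{\kappa T_r}}. \tag{9}$$

Section III shows that plans matter even when they are never executed. We therefore bound, slot by slot, the largest deviation in *any* plan.

Consider one vehicle of capacity $B_n$ on $[\![1,H]\!]$, and drop the index $n$ elsewhere. A *response* to prices $p^t$ is a feasible schedule that satisfies (5) and (6), with $p^t$ in place of $z^t$ and multipliers in $[-\Lambda,\Lambda]$.

Let $u^*$ be a response to $p^*$. For $1=t_0<t_1<\dots\le H$, let plan $u_j$ be a response to $p_j$ on $[\![t_j,H]\!]$. Each plan $j\ge1$ starts from the state that plan $j-1$ has after slot $t_j-1$. The final states are arbitrary.

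Let $[\underline p^t,\overline p^t]$ be the smallest interval that contains $p^{*t}$ and all $p_j^t$ with $t_j\le t$. Define

$$W^t=\overline p^t-\underline p^t,\qquad M_\pm^t=\max_{j:\,t_j\le t}\big(\pm(u_j^t-u^{*t})\big)_+.$$

*Lemma 2 (Maximal inequality):* For any $H$ and any number of plans,

$$\sigma\|M_\pm\|\le10\|W\|+4\sqrt{\sigma\Lambda B_n}. \tag{10}$$

*Proof:* It suffices to treat $M_+$. The bound for $M_-$ follows by replacing $x$ with $B_n-x$ and changing the signs of $u,c,p,\lambda$. We prove an inequality at each level of the shadow price and then integrate.

Write $g_t(s)=\Pi^t(s/\sigma)$ and $\bar\lambda^t=\max_{j:\,t_j\le t}\lambda_j^t$. Fix $\nu\in(-\Lambda,\Lambda)$ and set

$$K=\{t:\lambda^{*t}<\nu\},\qquad m^t=\frac{\nu+\min(\nu,\lambda^{*t})}2,\qquad q^t=\max\{u^{*t},\,g_t(m^t-\underline p^t)\}.$$

On $K$ we have $\lambda^{*t}<m^t<\nu$ and $q^t=g_t(m^t-\underline p^t)$. Define a comparison state backwards in time:

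$$r^H=0,\qquad r^{t-1}=(r^t-q^t+c^t)_+.$$

Since $q\ge u^*$, induction gives $0\le r\le x^*$. The *deficit* $\delta_j^t=r^t-x_j^t$ of plan $j$ satisfies

$$\delta_j^t-\delta_j^{t-1}\le q^t-u_j^t,\quad\text{with equality if }r^{t-1}>0. \tag{11}$$

**Step 1: If $t\ge t_j$ and $\delta_j^t>0$, then $\lambda_j^t>m^t$.**

Since $\delta_j^H\le0$, there is a first $t'>t$ with $\delta_j^{t'}\le0$. For $t\le\tau<t'$,

$$0\le x_j^\tau<r^\tau\le x^{*\tau}\le B_n.$$

Equality in (11) at $t'$ gives $u_j^{t'}>q^{t'}$, and hence $\lambda_j^{t'}>m^{t'}$. Between $t$ and $t'$, plan $j$ is never full and the reference is never empty. By (6), $\lambda_j$ is nonincreasing there, while $\lambda^*$ and $m$ are nondecreasing. Thus $\lambda_j^t\ge\lambda_j^{t'}>m^{t'}\ge m^t$.

**Step 2: An inequality at level $\nu$.** For $t\in K$, define

$$h^t=\big[g_t(\nu-\overline p^t)-g_t(m^t-\overline p^t)\big]\mathbf 1\{\bar\lambda^t>\nu\},\qquad \gamma^t=\big[q^t-g_t(m^t-\overline p^t)\big]\mathbf 1\{\bar\lambda^t>m^t\}.$$

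For $t\notin K$, put $h^t=0$ and $\gamma^t=q^t-u^{*t}$. All these numbers are nonnegative. We claim that

$$\sum_{t=1}^Hh^t\le\sum_{t=1}^H\gamma^t+2B_n. \tag{12}$$

Let $G^t=\max_{j:\,t_j\le t+1}(\delta_j^t)_+$, so that $G^t\le r^t$. For $t\ge1$ the maximum is attained by a plan with $t_j\le t$, because a new plan inherits its starting state.

Take a maximal interval $[\![a,b]\!]$ of $K$. We split it into pieces from left to right. Suppose that the next piece starts at $t$.

*Case $\bar\lambda^t\le\nu$.* The piece is the single slot $t$, and $h^t=0$. By Step 1, a plan with positive deficit at $t$ has $\lambda_j^t>m^t$, so it charges at least $g_t(m^t-\overline p^t)$. Then (11) gives

$$h^t\le\gamma^t+G^{t-1}-G^t.$$

*Case $\bar\lambda^t>\nu$.* Choose a plan with $\lambda_j^t>\nu$. The piece is the longest interval $[\![t,t']\!]\subseteq[\![t,b]\!]$ on which $\lambda_j>\nu$. There $u_j^\tau\ge g_\tau(\nu-\overline p^\tau)$, so (11) gives

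$$\sum_{\tau=t}^{t'}h^\tau\le\sum_{\tau=t}^{t'}\gamma^\tau+G^{t-1}-\delta_j^{t'}.$$

If $t'<b$, the multiplier of plan $j$ falls after $t'$. Then $x_j^{t'}=0$ by (6), and $\delta_j^{t'}=r^{t'}=G^{t'}$. If $t'=b$, we use $-\delta_j^b\le B_n-r^b$.

Adding the pieces, the values of $G$ telescope:

$$\sum_{t=a}^bh^t\le\sum_{t=a}^b\gamma^t+G^{a-1}+(B_n-r^b). \tag{13}$$

If $a>1$, then $\lambda^*$ falls after slot $a-1$, so $x^{*(a-1)}=0$ and $G^{a-1}=0$. If $a=1$, then $G^0\le B_n$.

If $b=H$, the last term of (13) is $B_n$. Otherwise $x^{*b}=B_n$ by (6). Let $[\![b+1,b']\!]$ be the next maximal interval outside $K$. The recursion for $r$ gives

$$B_n-r^b\le\sum_{t=b+1}^{b'}\gamma^t+(x^{*b'}-r^{b'}).$$

The final bracket is zero if $b'<H$, again by (6), and is at most $B_n$ otherwise. Summing over the maximal intervals of $K$ proves (12).

**Step 3: Integration over $\nu$.** Fix $t$ and put

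$$\ell=(\bar\lambda^t-\lambda^{*t})_+,\qquad\psi(\rho)=\sigma\big[g_t(\lambda^{*t}+\rho-\overline p^t)-g_t(\lambda^{*t}-\overline p^t)\big],\qquad\Psi^t=\psi(\ell).$$

Then $\psi(0)=0$ and $0\le\psi'\le1$. With $\rho=\nu-\lambda^{*t}$,

$$\sigma\int h^t\,d\nu=\int_0^\ell\big[\psi(\rho)-\psi(\rho/2)\big]d\rho=\int_0^\ell\psi'(s)\min(s,\ell-s)\,ds\ge\frac{(\Psi^t)^2}4.$$

The last inequality holds because, for every $\eta\ge0$, the measure $\psi'(s)\,ds$ gives mass at least $\Psi^t-2\eta$ to the set where $\min(s,\ell-s)>\eta$.

For $\gamma^t$, we treat the levels above and below $\lambda^{*t}$ separately:

$$\sigma\int\gamma^t\,d\nu\le2\int_0^\ell\big[\psi(s+W^t)-\psi(s)\big]ds+\int_0^\infty(W^t-s)_+\,ds.$$

The first integral on the right is at most $\int_\ell^{\ell+W^t}\psi\le W^t\Psi^t+\frac12(W^t)^2$. The whole right side is therefore at most $2W^t\Psi^t+\frac32(W^t)^2$.

Integrating (12) over $(-\Lambda,\Lambda)$ and using the Cauchy–Schwarz inequality,

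$$\|\Psi\|^2\le8\|W\|\,\|\Psi\|+6\|W\|^2+16\sigma\Lambda B_n.$$

Hence $\|\Psi\|\le(4+\sqrt{22})\|W\|+4\sqrt{\sigma\Lambda B_n}$. Finally, (5) gives $\sigma M_+^t\le\psi(\ell+W^t)\le\Psi^t+W^t$. Since $5+\sqrt{22}<10$, this proves (10). $\square$

*Proof of Theorem 2:* Cut $[\![1,T]\!]$ into consecutive blocks of $T_r$ slots, the last possibly shorter. Every plan made during a block reaches the end of that block. Restrict these plans and $u^*$ to the block. By Lemma 1, each vehicle's schedules are responses to the corresponding loads. Put

$$S=\sum_n\big(\|M_{n,+}\|+\|M_{n,-}\|\big).$$

A load deviation is a sum of rate deviations, so $\|W\|\le S$. Summing (10) over vehicles and signs gives

$$\sigma S\le20NS+8\sqrt{\sigma\Lambda NB}.$$

If $\sigma\ge25N$, then $S\le40\sqrt{N\Lambda B/\sigma}\le41\sqrt{\Lambda B/\kappa}$.

For identical vehicles, $z^t=D^t+Nv_n^t$, and (5) is equivalent to $v_n^t=\Pi_n^t\big((\lambda_n^t-D^t)/(\sigma+N)\big)$. Lemma 2 then applies with weight $\sigma+N$, prices $D$, and $W=0$. It gives $S\le8\sqrt{\Lambda B/\kappa}$.

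In both cases, the executed load satisfies $\|z-z^*\|\le S$ on the block. By convexity, the excess cost on the block is at most

$$2\Lambda\sum_{n,t}|u_n^t-u_n^{*t}|\le2\Lambda\sqrt{T_r}\,S.$$

Summing over blocks proves (9). $\square$

*Remark 2:* For $\sigma/N\ge25$, the proof uses only that plans are efficient. The bound therefore holds for any terminal constraint or terminal cost, even one that changes every day.

### B. Lower bound

*Theorem 3 (The exponent is sharp):* Let $\sigma>0$, $N\ge1$, $0<\theta<1$ and $T_e\ge3$. There is a fleet of $N$ identical vehicles, with $B=4/\vartheta$, that has the following property. For every $d\ge2$ there is a periodic net load with $\Lambda\le10\kappa$ for which every window is feasible and

$$\mathcal L\ge\frac{\kappa}{3\sqrt{T_eT_r}}. \tag{14}$$

*Proof:* We describe fleet totals. A total rate $U$ costs $(D^t)^2+2D^tU+\kappa U^2$ in slot $t$.

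**Step 1: The instance.** The fleet is plugged in during the first two slots of each day, with limits $[0,2]$. It drives energy 4 in the third slot of each odd day. Its initial state is $\theta B-1$.

On day $k$, let $j=k\bmod2d$. The net load is $\kappa(6+j/d)$ in the first slot, $\kappa(2-j/d)$ in the second, and zero elsewhere. Thus $\Lambda\le10\kappa$, and the cost is strictly increasing in both rates.

The nominal schedule charges $(0,2)$ every day. Its midnight states alternate between $\theta B-1$ and $\theta B+1$. Let $e$ be the state minus the nominal state. Constraint (3) reads $e\ge\pm1$ at the end of the window, with a sign that alternates daily.

Call an increase $f\ge0$ in a first slot, or a decrease $f\ge0$ in a second slot, a *trade*. Expanding the squares, the cost relative to the nominal schedule is

$$10\kappa\,(\text{change in }e)+\kappa\sum_{\text{trades}}\big[2(1+j/d)f+f^2\big]. \tag{15}$$

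**Step 2: The plans.** Suppose that $e\in[-1,1]$ at the start of day $k$, and let $Q_k\le2$ be its distance from that day's target $\pm1$. Ignore the state bounds for the moment.

The terminal constraint is tight, because the cost increases with every rate and charging nothing would violate it. By (15), the plan then trades only toward the target, with total amount $Q_k$. So $e$ stays in $[-1,1]$ and the state stays in $[\theta B-2,\theta B+4]\subseteq[0,B]$. The ignored bounds hold, and by induction every window is feasible.

Let $f_k$ be the trade executed on day $k$. Then $Q_{k+1}=2-Q_k+f_k$. Of any two consecutive days, at least one therefore has $Q\ge1$.

If $k\bmod2d\le d$, the index $j$ increases by one on each day of the window. Minimizing (15) assigns the trade $(f_k-i/d)_+$ to day $k+i$. Therefore

$$Q_k=\sum_{i=0}^{d-1}(f_k-i/d)_+\le f_k+\tfrac12df_k^2.$$

If also $Q_k\ge1$, this forces $f_k\ge1/\sqrt{2d}$.

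**Step 3: The loss.** Each period of $2d$ days contains at least $\lfloor(d+1)/2\rfloor\ge d/2$ such days. Each of them adds at least $2\kappa/\sqrt{2d}$ to the sum in (15), while the first term of (15) stays bounded. The nominal schedule is feasible, so

$$\mathcal L\ge\frac{\kappa\sqrt{d/2}}{2dT_e}\ge\frac\kappa{3\sqrt{T_eT_r}}.\qquad\square$$

### C. Comparison of regimes

Table IV collects the results. It assumes feasible windows, a fixed $T_e\ge7$, a fixed target $0<\theta<1$, and fixed bounds on $\Lambda$ and $B$. The examples can be scaled to meet any such bounds.

**TABLE IV: Worst-case loss as $T_r\to\infty$**

| Fleet | $\sigma/N$ | Loss |
|---|---|---|
| Identical vehicles | any positive value | $\Theta(T_r^{-1/2})$ |
| Arbitrary | at least $25$ | $\Theta(T_r^{-1/2})$ |
| Arbitrary | between $10^{-3}$ and $25$ | $\Omega(T_r^{-1/2})$ and $O(1)$ |
| Arbitrary, $N$ a multiple of ten | at most $10^{-3}$ | $\Theta(1)$ |

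*Remark 3:* These losses come from revising the plan. By (7), executing half of each window loses at most $8\Lambda B/T_r$, whenever those windows are feasible. Bounds of that order are familiar for policies that commit to their plans [9]. With equally long forecasts, daily revision under (3) has a strictly worse order in every row of Table IV.

## V. Conclusion

The ratio $\sigma/N$, which governs the iteration count in [1], also affects whether the rolling horizon is guaranteed to approach the optimal cost. With an interior SOC target and $\sigma/N\le10^{-3}$, ten vehicle types can sustain a midnight discontinuity for windows of any length. With $\sigma/N\ge25$, or with identical vehicles, the worst-case loss over feasible instances vanishes at the exact rate $T_r^{-1/2}$.

The examples are worst-case constructions with exactly balanced mobility data, and we make no claim about typical fleets. We have not optimized the two constants or shown that a single threshold separates the regimes. The values $\sigma/N=0.075$ and $1$ used in [1] lie between them. At those values Theorem 3 rules out any guarantee better than $T_r^{-1/2}$, and convergence for heterogeneous fleets remains open.

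## References

[1] C. Le Floch, F. Belletti, S. Moura, Optimal charging of electric vehicles for load shaping: a dual-splitting framework with explicit convergence bounds, IEEE Transactions on Transportation Electrification 2 (2) (2016).

[2] K. R. Baker, D. W. Peterson, An analytic framework for evaluating rolling schedules, Management Science 25 (4) (1979).

[3] Y. Lin, Y. Hu, G. Qu, T. Li, A. Wierman, Bounded-regret MPC via perturbation analysis: prediction error, constraints, and nonlinearity, arXiv:2210.12312 (2022).

[4] L. Grüne, Economic receding horizon control without terminal constraints, Automatica 49 (3) (2013).

[5] M. A. Müller, L. Grüne, Economic model predictive control without terminal constraints for optimal periodic behavior, Automatica 70 (2016).

[6] L. Schwenkel, A. Hadorn, M. A. Müller, F. Allgöwer, Linearly discounted economic MPC without terminal conditions for periodic optimal operation, arXiv:2205.03118 (2022).

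[7] J. Cruise, L. Flatley, R. Gibbens, S. Zachary, Control of energy storage with market impact: Lagrangian approach and horizons, Operations Research 67 (1) (2019).

[8] E. Prat, R. M. Lusby, J. M. Morales, S. Pineda, P. Pinson, How long is long enough? Finite-horizon approximation of energy storage scheduling problems, arXiv:2411.17463 (2024).

[9] M. Lin, Z. Liu, A. Wierman, L. L. H. Andrew, Online algorithms for geographical load balancing, in: International Green Computing Conference, 2012.
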